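\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Opt}{\mathcal{R}^{\star}}
\newcommand{\Pset}{\mathcal{P}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[1]{\left\langle#1\right\rangle}

\begin{document}

\title{One Random Fourier Sketch\\ for All Rotation-Invariant Learning Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Compressive statistical learning replaces a data set in dimension $d$ by $m$ generalized moments. The features have so far been designed task by task, with no way of telling whether much better ones exist. We show that a single feature map, made of random Fourier features with Cauchy frequencies, is optimal up to polynomial factors for every Lipschitz task that is invariant under rotations. If \emph{any} $m$ features and \emph{any} learning procedure achieve a distribution-free guarantee, then $\tilde O(dm^2)$ Fourier features achieve it up to an additive $\delta$, with constants polynomial in $1/\delta$. The size drops to $\tilde O(d+m\min\{d,m/d\})$ if the task has dimension-free sample complexity, or if the competing sketch also estimates the optimal risk. The proof shows that distributions which are close for the Laplace kernel can be rotated and slightly moved so that they agree exactly on any prescribed moments. As an illustration, the optimal sketch size for support vector machines and for least absolute deviation regression with excess risk $\varepsilon$ is $d\,e^{\Theta(1/\varepsilon)}$, up to logarithmic factors.
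\end{abstract}

\section{Introduction}

A large training collection can be summarized in one pass by averaging a feature function $\Phi$ over its elements. \citet{G1} developed a statistical theory for learning from such a \emph{sketch}. Their method starts from a kernel whose maximum mean discrepancy (MMD) controls the risk, a property they call the \emph{Kernel LRIP} (lower restricted isometry property). It then samples random features of this kernel.

The method gives sufficient conditions, and its first step has to be carried out anew for each task. When that step fails, we do not know whether the fault lies with the kernel, with the use of kernels, or with the task. The conclusion of \citet{G1} accordingly raises two questions. How should one design the sketch for a new task, in particular for classification or regression? And how universal can one sketch be?

We answer both for Lipschitz tasks that do not depend on the choice of orthonormal coordinates. Up to polynomial factors there is nothing to design: one fixed Fourier sketch does whatever any other sketch can do.

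\subsection{Inspiration from the geometry of normed spaces}

A trivial example shows that some symmetry is needed. Estimating the mean of one given Lipschitz function takes a sketch of size one. Yet if $m\le e^{cd}$, the unit sphere contains $m+2$ points at mutual distance at least $1$. For any $m$ features, Radon's theorem yields two distributions on disjoint subsets of these points with equal sketches. So no small sketch handles all Lipschitz functions.

With symmetry, a classical route opens. John's theorem turns $m$ arbitrary features into a kernel, and averaging over the group makes this kernel invariant. Three difficulties remain. The competing learner is correct only on exact sketches and may be arbitrarily unstable. The invariant kernel still depends on the competitor. Finally, the route loses at least a factor $d$, so it does not preserve sketch sizes that are linear in the dimension. We address these with a duality argument, a dimension-free estimate for the Laplace kernel, and concentration of measure.

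\subsection{Contributions}
\begin{itemize}
\item We prove that a parameter-free Fourier sketch is \textbf{universal} (Theorem~\ref{thm:main}).
\item We prove an \textbf{exact moment matching theorem} for arbitrary features (Theorem~\ref{thm:match}). It implies that the Laplace kernel determines the optimal sketch size up to polynomial factors (Theorem~\ref{thm:char}), and that an approximate Kernel LRIP is necessary (Corollary~\ref{cor:lrip}).
\item We determine the \textbf{optimal sketch size for two supervised tasks}, up to the constant in the exponent (Theorem~\ref{thm:svm}).
\end{itemize}
The results concern sketch sizes. We make no claim about the running time of the learning step.

\subsection{Related work}

\paragraph{Compressive learning.} Guarantees for random Fourier features \citep{RR} have been established for clustering and mixture models \citep{G2,BG}. \citet{VG} treat many tasks at once by bounding a Wasserstein distance by the MMD on a regular model set. \citet{HAB} approximate generalized linear models with polynomial moments. These works analyze particular features. We compare one sketch with all others, and we use no model set.

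\paragraph{Statistical queries and local privacy.} \citet{ENU} and \citet{ENP} characterize query release and agnostic binary classification under non-interactive local privacy by a factorization norm. Their optimal factorization depends on the task. \citet{DF} prove a lower bound $\exp(c\varepsilon^{-0.19})$ in that model for a specially constructed convex loss. These bounds concern noisy queries, whereas our competitor sees exact moments. The hard instance in Section~\ref{sec:svm} hides a moment-matched pair in an unknown direction, as in \citet{DKS} and \citet{DF}.

\paragraph{Rank, factorization and embeddings.} The comparison of approximate rank with factorization norms is standard \citep{LS}, and averaging kernels over a group goes back at least to \citet{AMM}. For approximations of the identity matrix, \citet{Alon} gains a factor analogous to our factor $d$. Passing to a large submatrix of a low-rank matrix is familiar from \citet{Lovett}. The equivalence between sketching and embedding of norms \citep{AKR} is a result of the same spirit in a different model.

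\subsection{Outline}
Section~\ref{sec:framework} states the universality theorem. Section~\ref{sec:match} presents the moment matching theorem behind it. Section~\ref{sec:svm} treats classification and regression, and Section~\ref{sec:concl} lists open questions. All proofs are in the Appendix.

\section{A universal sketch}\label{sec:framework}

\subsection{Tasks and sketches}

Let $d\ge3$ and let $\Sp$ be the unit sphere of $\RR^d$. The sample space is
\[
\Z=\Sp\times[0,1]^q,\qquad\text{with distance }\ \norm{u-u'}_2+\norm{t-t'}_\infty\ \text{ between $(u,t)$ and $(u',t')$.}
\]
A rotation $g\in SO(d)$ acts by $g(u,t)=(gu,t)$. The $q$ last coordinates hold the attributes that rotations leave alone. A point $x$ of the unit ball is stored as $(x/\norm{x}_2,\norm{x}_2)$, with any direction if $x=0$, and a bounded label takes one more coordinate. Throughout, $c$ and $C$ denote positive constants that depend only on $q$, and $W$ is the $1$-Wasserstein distance.

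\begin{definition}
A loss $\ell:\Z\times\mathcal H\to[0,\infty)$ defines an \emph{invariant task} if every $\ell(\cdot,h)$ is $1$-Lipschitz and the family $\{\ell(\cdot,h):h\in\mathcal H\}$ is stable under rotations.
\end{definition}

After rescaling, this covers PCA, $k$-means, $k$-medians and subspace clustering on the unit ball. It also covers Lipschitz losses of linear predictors or of neural networks whose weights are bounded in Euclidean norm.

Write $\Risk(\pi,h)=\EE_{Z\sim\pi}\,\ell(Z,h)$ and $\Opt(\pi)=\inf_h\Risk(\pi,h)$. The function $\Opt$ is concave, rotation-invariant and $1$-Lipschitz for $W$. Hypotheses may be randomized, in which case $\Risk$ is the expected risk. For convex problems one can replace a randomized hypothesis by its mean.

\begin{definition}\label{def:sketch}
Let $\Phi:\Z\to\RR^m$ be any function and let $\A_\Phi(\pi)=\EE_{Z\sim\pi}\Phi(Z)$. Given $B\ge1$ and $\varepsilon\ge0$, we call $\Phi$ a \emph{$(B,\varepsilon)$-sketch} if there is a map $\mathtt{Learn}$ such that
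\[
\Risk\big(\pi,\mathtt{Learn}(\A_\Phi(\pi))\big)\le B\,\Opt(\pi)+\varepsilon
\qquad\text{for every finitely supported }\pi .
\]
The smallest size of such a sketch is denoted $m^\star(B,\varepsilon)$.
\end{definition}

The case $B=1$ is a bound on the excess risk, and $B>1$ allows the non-sharp oracle inequalities of \citet{G1}. We assume no regularity of $\Phi$ or of $\mathtt{Learn}$, and no tolerance to noise.

\subsection{The Cauchy sketch}

Let $\Lambda$ be the law of $\omega=(\xi/|\xi_0|,\theta_1,\dots,\theta_q)$, where $\xi\sim\mathcal N(0,I_d)$, $\xi_0\sim\mathcal N(0,1)$ and the $\theta_l$ are standard Cauchy variables, all independent. Draw $\omega_1,\dots,\omega_M$ independently from $\Lambda$ and set
\[
\Psi(z)=\tfrac1{\sqrt M}\big(e^{\mathrm i\inner{\omega_j,z}}\big)_{j=1}^M .
\]
The average kernel is the Laplace kernel $\kappa(z,z')=\exp(-\norm{u-u'}_2-\norm{t-t'}_1)$. Its MMD is given by $\norm{\mu}_\kappa^2=\iint\kappa\,d\mu\,d\mu$. For $0<\zeta<1$, put
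\[
\rho=\sqrt{d\log^3(Md/\zeta)/M}.
\]

\begin{lemma}\label{lem:rff}
With probability at least $1-\zeta$, all distributions $\pi,\pi'$ on $\Z$ satisfy
\begin{equation}\label{eq:rff}
\norm{\pi-\pi'}_\kappa\le7\norm{\A_\Psi(\pi)-\A_\Psi(\pi')}_2+C\rho .
\end{equation}
\end{lemma}

To learn from a vector $\vy$, we minimize the following proxy over randomized hypotheses:
\begin{equation}\label{eq:proxy}
R(\vy,h)=\sup\big\{\Risk(\pi,h)-B\,\Opt(\pi)\ :\ \norm{\A_\Psi(\pi)-\vy}_2\le\rho\big\}.
\end{equation}

\subsection{Statistical learning guarantees}

Set $p=6+2q$ and
\[
\gamma(m)=\min\Big\{\sqrt m,\ 1+\frac{m\log(2m)}{d}\Big\}.
\]

\begin{theorem}[Universality]\label{thm:main}
Assume that $\Psi$ satisfies \eqref{eq:rff}. Consider any invariant task that has a $(B,\varepsilon)$-sketch $\Phi$ of size $m\ge1$, and let $0<\delta\le1$. Define $\Gamma$ in any one of the following ways.
\begin{enumerate}
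\item[(i)] Without further assumption, $\Gamma=m$.
\item[(ii)] $\Gamma=\gamma(m)$, if $\Phi$ also estimates the optimal risk, in the sense that $\Opt(\pi')\le B\Opt(\pi)+\varepsilon$ for all finitely supported $\pi,\pi'$ with $\A_\Phi(\pi)=\A_\Phi(\pi')$.
\item[(iii)] $\Gamma=N^{3/2}\gamma(m)$, if for every $\pi$ the empirical distribution of $N$ independent samples satisfies $\EE\,\Opt(\hat\pi_N)\ge\Opt(\pi)-\delta$.
\end{enumerate}
Suppose that
\begin{equation}\label{eq:size}
M\ge C\,\delta^{-2p}\,d\,\Gamma^2\log^3(Md/\zeta).
\end{equation}
Let $\pi$ be any distribution, let $\norm{\vy-\A_\Psi(\pi)}_2\le\rho$, and let $\hat h$ minimize \eqref{eq:proxy} to within $\delta$. Then
\[
\Risk(\pi,\hat h)\le B\,\Opt(\pi)+\varepsilon+4B\delta .
\]
\end{theorem}

\paragraph{Discussion:}
\begin{itemize}
\item \textbf{One sketch for all tasks.} Property \eqref{eq:rff} involves no task. The data can be sketched and discarded before the task is chosen. The proxy \eqref{eq:proxy} does not use $\Phi$, which only has to exist.
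\item \textbf{Sketch size.} Up to logarithms, $d\gamma(m)^2$ is of order $d+m\min\{d,m/d\}\le d+m^{3/2}$. In cases (ii) and (iii), a sketch of size $Ld$ is thus replaced by one of size about $L^2d$.
\item \textbf{The three cases.} Case (ii) holds whenever the competitor reports a number between the risk of its output and $B\Opt(\pi)+\varepsilon$. Case (iii) holds as soon as $N$ samples give expected uniform deviations of the risk at most $\delta$. Such an $N$ is independent of $d$ for bounded linear predictors, for PCA \citep{STWCK} and for $k$-means \citep{BDL}.
\item \textbf{Stability.} The Cauchy sketch tolerates noise of size $\rho$, even if the competitor tolerates none. Since $\norm{\Psi(z)}_2=1$, the sketch of $n\ge CM/d$ independent samples is within $\rho$ of $\A_\Psi(\pi)$ with probability at least $1-\zeta$.
\item \textbf{Scope.} Like the LRIP-based guarantees of \citet{G1}, Definition~\ref{def:sketch} asks one $\Phi$ to work for all distributions. Random maps that succeed only with high probability for each fixed distribution are not among the competitors.
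\end{itemize}

\section{What an arbitrary sketch cannot see}\label{sec:match}

\subsection{Exact moment matching}

The following statement involves no learning task.

\begin{theorem}\label{thm:match}
Let $\Phi:\Z\to\RR^m$ be any function and let $0<\delta\le1$. Let $\pi_1,\dots,\pi_N$ be distributions on $\Z$ such that
\[
\max_{i,j}\norm{\pi_i-\pi_j}_\kappa\le\frac{c\,\delta^{p}}{\min\{m,\ N^{3/2}\gamma(m)\}} .
\]
Then there are a rotation $g$ and finitely supported distributions $\alpha_1,\dots,\alpha_N$ with
\[
\A_\Phi(\alpha_1)=\dots=\A_\Phi(\alpha_N)
\qquad\text{and}\qquad
\frac1N\sum_{i=1}^NW(g\pi_i,\alpha_i)\le\delta .
\]
\end{theorem}

If the conclusion fails, duality provides for each rotation $g$ witness functions in the span of the features. Their values form matrices of rank at most $m+1$, indexed by points and rotations. A bounded matrix of this rank may have factorization norm $\sqrt m$. However, the norm drops to about $m\log m/(\delta^2d)$ on a suitable fraction $e^{-\delta^2d}$ of the points and of the rotations. By concentration of measure, all points and rotations can be transported into these small sets at average cost $O(\delta)$. Once the witnesses factor through a Hilbert space, their average power over rotations is bounded by the Laplace MMD.

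\subsection{The Laplace kernel determines the sketch size}

Let $K(B,\varepsilon)$ be the infimum of the numbers $K\ge1$ with the following property. For every set of distributions of MMD diameter at most $1/K$, one randomized hypothesis $h$ satisfies $\Risk(\pi,h)\le B\Opt(\pi)+\varepsilon$ throughout the set.

\begin{theorem}\label{thm:char}
For every invariant task, $m^\star(B,\varepsilon)\le C\,dK^2\log^3(dK)$ with $K=K(B,\varepsilon)$. Conversely, given any $(B,\varepsilon)$-sketch and $\Gamma$ as in Theorem~\ref{thm:main},
\[
K(B,\varepsilon+4B\delta)\le C\delta^{-p}\,\Gamma .
\]
\end{theorem}

For tasks with dimension-free sample complexity and large $K$, the optimal size therefore lies between $dK$ and $dK^2$, up to logarithms and a small change in accuracy. For sketches that preserve excess risks, the converse takes the form used by \citet{G1}. Let $\norm{\mu}_{\Delta\mathcal L}=\sup_{h,h'}\int(\ell(\cdot,h)-\ell(\cdot,h'))\,d\mu$.

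\begin{corollary}[The Kernel LRIP is necessary]\label{cor:lrip}
Consider an invariant task and a bias term $b(\pi,\pi')=B'(\Opt(\pi)+\Opt(\pi'))+\varepsilon$ with $B'\ge0$. Suppose that some $\Phi:\Z\to\RR^m$ satisfies $\norm{\pi-\pi'}_{\Delta\mathcal L}\le b(\pi,\pi')$ for all finitely supported $\pi,\pi'$ with equal sketches. Then for all distributions $\pi,\pi'$ and all $0<\delta\le1$,
\[
\norm{\pi-\pi'}_{\Delta\mathcal L}\le C\delta^{-p}\gamma(m)\norm{\pi-\pi'}_\kappa+b(\pi,\pi')+(4+2B')\delta .
\]
\end{corollary}

\section{Illustration with compressive classification and regression}\label{sec:svm}

\paragraph{Definition of the learning tasks.} Samples are pairs $(x,y)$ with $\norm{x}_2\le1$, and hypotheses are vectors $w\in\RR^d$ with $\norm{w}_2\le10$. Support vector machines use the hinge loss $(1-y\inner{w,x})_+$ with $y\in\{-1,1\}$. Least absolute deviation regression uses $|y-\inner{w,x}|$ with $y\in[-1,1]$. Both problems are convex and have $d$ parameters.

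\begin{theorem}\label{thm:svm}
There are absolute constants $c,C,\varepsilon_0>0$ such that, for both tasks, for $0<\varepsilon\le\varepsilon_0$ and $d\ge1/\varepsilon$,
\[
\frac{d\,e^{c/\varepsilon}}{\log d}\ \le\ m^\star(1,\varepsilon)\ \le\ d\,e^{C/\varepsilon}\log^3d .
\]
The upper bound is attained by the Cauchy sketch.
\end{theorem}

\paragraph{Discussion:}
\begin{itemize}
\item \textbf{Number of parameters.} At fixed accuracy, the sketch size is nearly proportional to the number of parameters, as \citet{G1} hoped. The constant is exponential in $1/\varepsilon$ for every choice of features.
\item \textbf{Learned features.} The lower bound applies to any network followed by average pooling, whatever its depth, with $m$ the width of the pooled layer.
\end{itemize}

\begin{remark}\label{rk:ustat}
\citet{G1} expected that tasks involving pairs of samples would call for $U$-statistics. The same proof gives an example. For small $\varepsilon$ and $d\ge\varepsilon^{-2}$, estimating $\EE_{\pi\otimes\pi}|\inner{X,X'}|$ to within $\varepsilon$ for all $\pi$ on $\Sp$ takes at least $d\,e^{c/\varepsilon}/\log d$ plain moments, although this quantity is a single pairwise moment. \citet{ZB} prove a related separation for networks with analytic activations.
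\end{remark}

\section{Conclusion and perspectives}\label{sec:concl}

For Lipschitz tasks invariant under rotations, the existence of a small sketch is a property of the Laplace kernel, and random Fourier features provide one whenever it exists.

\paragraph{The exact exponent?} We do not know whether the lower bound $dK$ can be raised to $dK^2$. This would make the Cauchy sketch optimal up to logarithms and powers of $1/\delta$. Nor do we know whether the dependence on $N$ in case (iii) can be removed. We have not optimized $p$.

\paragraph{Efficient decoding?} The proxy \eqref{eq:proxy} is generic and may be hard to minimize. It would be useful to know when an efficient competitor yields an efficient decoder for the Cauchy sketch.

\paragraph{Other symmetries?} The proof uses concentration of measure and the decomposition of $L^2(\Sp)$ into inequivalent irreducible parts. The discrete cube with its isometries has both features and is a natural next case.

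\part*{Appendix}
\appendix

\section{Notations and classical results}\label{app:tools}

We write $\inner{\mu,f}=\int f\,d\mu$, and $|\cdot|$ for a Euclidean norm. The sphere and $SO(d)$ carry their uniform probability measures. Distances on $SO(d)$ are in Frobenius norm, so $W(g\pi,g'\pi)\le\norm{g-g'}_F$. The diameter of $\Z$ is at most $3$.

\paragraph{(F1) John's theorem} \citep{John}. A convex body in $\RR^n$ has an affine image that contains the unit ball and lies in the concentric ball of radius $n$. An $n$-dimensional normed space has a Euclidean norm with $\norm v\le|v|\le\sqrt n\norm v$.

\paragraph{(F2) Gaussian widths} (\citealp{FTJ}; \citealp{Pisier}). Let $\mathrm w(D)=\EE\sup_{v\in D}\inner{v,\xi}$ with $\xi$ standard Gaussian. An $n$-dimensional normed space has an inner product for which its unit ball $D$ and the polar $D^\circ$ satisfy $\mathrm w(D)\,\mathrm w(D^\circ)\le Cn\log(2n)$. By Sudakov's inequality, for every $s>0$ a bounded set $D$ is covered by at most $e^s$ balls of radius $C\,\mathrm w(D)/\sqrt s$ with centers in $D$.

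\paragraph{(F3) Concentration} \citep{Ledoux}. On $\Sp$ and on $SO(d)$, every $1$-Lipschitz $f$ satisfies $\EE e^{\lambda(f-\EE f)}\le e^{C\lambda^2/d}$. Let $E$ have measure at least $e^{-\delta^2d}$. Jensen's inequality with $\lambda=\delta d$ gives $\EE[f\mid E]-\EE f\le C\delta$. By Kantorovich duality, a uniform point can therefore be coupled with a point of $E$ at expected distance at most $C\delta$.

\paragraph{(F4) Spherical harmonics} \citep{AH}. Let $P_j$ be the Gegenbauer polynomials of $\Sp$, normalized by $P_j(1)=1$. The kernels $P_j(\inner{u,u'})$ are positive semi-definite, and
\begin{equation}\label{eq:rec}
xP_j(x)=\frac{j+d-2}{2j+d-2}P_{j+1}(x)+\frac{j}{2j+d-2}P_{j-1}(x).
\end{equation}
If $f=\sum_jf_j$ is the harmonic expansion of $f\in L^2(\Sp)$, Schur orthogonality gives
\begin{equation}\label{eq:schur}
\EE_g\,f_j(gu)f_l(gu')=\mathbf 1_{j=l}\,\norm{f_j}_{L^2}^2\,P_j(\inner{u,u'}).
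\end{equation}
Let $\lambda_j=j(j+d-2)/(d-1)$, and let $T$ be the heat operator on $\Sp$ at time $\delta^2/(d-1)$. It is a Markov operator, preserves the uniform measure, and multiplies $f_j$ by $e^{-\delta^2\lambda_j}$. As $\lambda_1=1$, one step of $T$ has mean squared length $2(1-e^{-\delta^2})\le2\delta^2$.

\paragraph{(F5) Product kernels.} Let $\kappa_0(u,u')=e^{-|u-u'|}$ on $\Sp$. The reproducing kernel Hilbert space (RKHS) of $\kappa$ is the tensor product of that of $\kappa_0$ and $q$ copies of that of $e^{-|t-t'|}$. On $\RR$, the last space has squared norm $\frac12\int(\beta^2+\beta'^2)$.

\section{The Laplace kernel and random rotations}

The decay of the spectrum of $\kappa_0$ in fixed dimension is known \citep[see][]{CX}. We need a bound that is uniform in $d$.

\begin{lemma}\label{lem:spectrum}
We have $\kappa_0(u,u')=\sum_{j\ge0}a_jP_j(\inner{u,u'})$ with $a_j\ge c\,(\lambda_j+2)^{-3/2}$.
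\end{lemma}
\begin{proof}
Let $\varphi(s)=(2\pi)^{-1/2}s^{-3/2}e^{-1/(2s)}$ be the density of $\xi_0^{-2}$. Its Laplace transform at $\lambda$ is $e^{-\sqrt{2\lambda}}$. With $x=\inner{u,u'}$ we get
\begin{equation}\label{eq:mix}
\kappa_0(u,u')=\int_0^\infty e^{-s(1-x)}\varphi(s)\,ds .
\end{equation}
The two coefficients in \eqref{eq:rec} are the transition probabilities of a nearest-neighbor Markov chain $(Y_n)$ on the nonnegative integers. Start it at $0$. By induction, $x^n=\EE P_{Y_n}(x)$. Hence $e^{-s(1-x)}=\EE P_{Y(s)}(x)$, where $Y(s)$ is the same chain jumping at the times of a unit-rate Poisson process. This gives the expansion, with
\[
a_j=\int_0^\infty\PP(Y(s)=j)\,\varphi(s)\,ds .
\]
Next,
\[
\EE[\lambda_{Y_{n+1}}-\lambda_{Y_n}\mid Y_n=j]
=\frac{(j+d-2)(2j+d-1)-j(2j+d-3)}{(2j+d-2)(d-1)}=1 .
\]
By optional stopping, the expected number of jumps needed to reach $j$ is at most $\lambda_j$. So the hitting time $H_j$ of $j$ by $Y(\cdot)$ satisfies $\EE H_j\le\lambda_j$. Given $H_j$, the chain stays at $j$ until time $H_j+2$ with probability $e^{-2}$. Since $\varphi(s)\ge cs^{-3/2}$ for $s\ge1$, integrating over $[H_j+1,H_j+2]$ gives $a_j\ge c\,\EE(H_j+2)^{-3/2}$. Jensen's inequality concludes the proof.
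\end{proof}

\begin{lemma}\label{lem:rot}
Let $f$ be a measurable map from $\Sp$ to the unit ball of a Euclidean space, and let $\mu$ be a finite signed measure on $\Sp$. For $0<\delta\le1$,
\[
\EE_g\Big|\int Tf(gu)\,d\mu(u)\Big|^2\le C\delta^{-3}\norm{\mu}_{\kappa_0}^2 .
\]
\end{lemma}
\begin{proof}
Put $Q_j=\iint P_j(\inner{u,u'})\,d\mu\,d\mu\ge0$. Then $a_jQ_j\le\norm\mu_{\kappa_0}^2$. Applying \eqref{eq:schur} to each coordinate of $f$, the left-hand side equals $\sum_je^{-2\delta^2\lambda_j}\norm{f_j}_{L^2}^2Q_j$. We have $\sum_j\norm{f_j}_{L^2}^2\le1$, and $e^{-2\delta^2\lambda_j}/a_j\le C\delta^{-3}$ by Lemma~\ref{lem:spectrum}.
\end{proof}

\section{Proof of Theorem~\ref{thm:match}}

Write $\Gamma=\min\{m,N^{3/2}\gamma(m)\}$ and $\tau=\max_{i,j}\norm{\pi_i-\pi_j}_\kappa$. We assume $\tau\Gamma\le\delta^p$ and obtain the conclusion with $C\delta$ in place of $\delta$. The theorem follows by rescaling $\delta$.

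Let $F\subset\Z$ be a finite $\delta$-net and $r:\Z\to F$ a measurable nearest-point map. Let $V$ be the space of functions on $F$ spanned by the constants and the coordinates of $\Phi$, with the supremum norm. We extend each $v\in V$ to $\Z$ as $v\circ r$. Define
\[
\Delta(g)=\min\Big\{\frac1N\sum_iW(g\pi_i,\alpha_i)\ :\ \alpha_i\text{ supported on }F,\ \A_\Phi(\alpha_1)=\dots=\A_\Phi(\alpha_N)\Big\}
\]
and $\Delta=\min_g\Delta(g)$. We must show that $\Delta\le C\delta$.

\subsection{Duality}

\begin{lemma}\label{lem:dual}
There is a measurable map $g\mapsto(w_1^g,\dots,w_N^g)\in V^N$ with the following properties. Each $w_i^g$ has minimum $0$. The function $\frac1N\sum_iw_i^g$ is constant and at most $4$. For every $g$ and all distributions $\alpha_0,\dots,\alpha_N$ on $\Z$,
\begin{equation}\label{eq:dual}
\frac1N\sum_{i=1}^N\Big(W(g\pi_i,\alpha_i)+\inner{\alpha_i-\alpha_0,w_i^g}\Big)\ge\Delta-3\delta .
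\end{equation}
\end{lemma}
\begin{proof}
Consider tuples $(v_i)\in V^N$ with $\sum_iv_i=0$. For distributions $\alpha_i$ on $F$, the supremum of $\sum_i\inner{\alpha_i,v_i}$ over these tuples is $0$ if the sketches agree, and $+\infty$ otherwise. The distributions on $F$ form a compact convex set, on which $W(g\pi_i,\cdot)$ is convex and continuous. The minimax theorem gives
\[
\Delta(g)=\sup_{(v_i)}\ \min_{(\alpha_i)}\ \frac1N\sum_i\big(W(g\pi_i,\alpha_i)+\inner{\alpha_i,v_i}\big).
\]
Choose $(v_i)$ with value at least $\Delta-\delta$ and put $w_i=v_i-\min v_i$. Then $\frac1N\sum_iw_i$ is a constant $a$, and for all $\alpha_i$ on $F$,
\[
\frac1N\sum_i\big(W(g\pi_i,\alpha_i)+\inner{\alpha_i,w_i}\big)-a\ge\Delta-\delta .
\]
Taking for $\alpha_i$ a Dirac mass at a zero of $w_i$ gives $a\le3+\delta\le4$. Also $a=\frac1N\sum_i\inner{\alpha_0,w_i}$ for every $\alpha_0$. For $\alpha_i$ on $\Z$, apply the inequality to their images under $r$, at a cost $\delta$. Finally, partition $SO(d)$ into finitely many Borel sets of diameter at most $\delta$, and use on each set the functions chosen for one of its elements. This costs another $\delta$.
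\end{proof}

\subsection{Factorization on large sets}

Let $J=\lceil1/\delta\rceil$ and $\mathcal T=\{0,1/J,\dots,1\}^q$.

\begin{lemma}\label{lem:factor}
There are Borel sets $G\subset SO(d)$ and $S_b\subset\Sp$, $b\in\mathcal T$, each of measure at least $e^{-\delta^2d}$, and measurable maps $\phi_{i,b}$ on $S_b$ and $\psi_{i,b}$ on $G$ with values in a Euclidean space, such that for all $u\in S_b$ and $g\in G$,
\[
w_i^g(u,b)=\inner{\phi_{i,b}(u),\psi_{i,b}(g)},\qquad
|\phi_{i,b}(u)|\le1,\qquad
\frac1N\sum_i\max_b|\psi_{i,b}(g)|\le L:=C\delta^{-2}\Gamma .
\]
\end{lemma}
\begin{proof}
We give three constructions, one for each term in the minimum that defines $\Gamma$. In the first two, $S_b=\Sp$ and $G=SO(d)$.

\emph{The bound $m$.} If $\Phi$ is constant on $F$, all $w_i^g$ vanish. Otherwise apply (F1) to the convex hull of $\Phi(F)$ in its affine span, and let $\tilde\Phi$ denote $\Phi\circ r$ in the new coordinates. Then $|\tilde\Phi|\le m$, and $w_i^g=a_i+\langle\theta_i,\tilde\Phi\rangle$ for unique $a_i,\theta_i$. This affine function is nonnegative on the unit ball, so $|\theta_i|\le a_i$. Evaluating at the origin gives $\frac1N\sum_ia_i\le4$. Take $\phi_{i,b}=(1,\tilde\Phi(\cdot,b))/(m+1)$ and $\psi_{i,b}=(m+1)(a_i,\theta_i)$.

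\emph{The bound $N\sqrt m$.} Give $V$ the Euclidean norm of (F1). Evaluation at a point is a functional of Euclidean norm at most $1$. Since $\norm{w_i^g}_\infty\le4N$, we have $|w_i^g|\le4N\sqrt{m+1}$.

\emph{The bound $N^{3/2}(1+m\log(2m)/d)$.} Give $V$ the inner product of (F2), and let $D$ be its unit ball for the supremum norm. Cover $D^\circ$ by at most $e^{\delta^2d}$ balls of radius $r_1$, and $D$ by at most $e^{\delta^2d/N}$ balls of radius $r_2$. By (F2) we can take
\[
r_1r_2\le C\,\frac{\mathrm w(D^\circ)}{\delta\sqrt d}\cdot\frac{\mathrm w(D)\sqrt N}{\delta\sqrt d}
\le C\,\frac{\sqrt N\,m\log(2m)}{\delta^2d}.
\]
The evaluation functional $e_{u,b}$ at $(u,b)$ lies in $D^\circ$, and $v_i^g=w_i^g/(4N)$ lies in $D$. By the pigeonhole principle, for each $b$ there are $e_b\in D^\circ$ and a set $S_b$ of measure at least $e^{-\delta^2d}$ on which $|e_{u,b}-e_b|\le r_1$. There are at most $e^{\delta^2d}$ $N$-tuples of balls in the second covering. Hence there are $v_1,\dots,v_N\in D$ and a set $G$ of measure at least $e^{-\delta^2d}$ on which $|v_i^g-v_i|\le r_2$ for all $i$. Now
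\[
v_i^g(u,b)=\inner{e_{u,b}-e_b,\,v_i^g-v_i}+\inner{e_b,\,v_i^g-v_i}+v_i(u,b).
\]
We may therefore take
\[
\phi_{i,b}(u)=\tfrac1{\sqrt3}\Big(\frac{e_{u,b}-e_b}{r_1},\,1,\,v_i(u,b)\Big),\qquad
\psi_{i,b}(g)=4\sqrt3\,N\Big(r_1(v_i^g-v_i),\,\inner{e_b,v_i^g-v_i},\,1\Big).
\]
Then $|\phi_{i,b}|\le1$ and $|\psi_{i,b}|\le CN(1+r_1r_2)$.
\end{proof}

\subsection{Transport to the large sets}

Let $g$ be a uniform rotation. By (F3), couple it with $g'\in G$ so that $\EE\norm{g-g'}_F\le C\delta$. Likewise, let $U_b$ be a Markov kernel from $\Sp$ to $S_b$ that moves a uniform point by at most $C\delta$ on average. The functions $\beta_b(t)=\prod_{l=1}^q(1-J|t_l-b_l|)_+$, $b\in\mathcal T$, form a partition of unity on $[0,1]^q$.

Given $g$, let $\tilde\pi_i^g$ be the law of the point $(u'',b)$ obtained as follows:
\[
(u,t)\sim\pi_i,\qquad b\sim(\beta_b(t))_{b\in\mathcal T},\qquad u'\sim T(gu,\cdot),\qquad u''\sim U_b(u',\cdot).
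\]
After averaging over $g$, the point $u'$ is uniform and independent of $b$. So each of the three moves has expected length at most $C\delta$. Together with the bound on $g-g'$, this yields
\begin{equation}\label{eq:move}
\EE\,W(g'\pi_i,\tilde\pi_i^g)\le C\delta .
\end{equation}

Let $\mu_{i,b}$ be the marginal on $\Sp$ of the signed measure $\beta_b\cdot(\pi_i-\pi_1)$. By (F5), $\beta_b$ has RKHS norm at most $(2J)^{q/2}$. Testing against functions $f\otimes\beta_b$ gives $\norm{\mu_{i,b}}_{\kappa_0}\le(2J)^{q/2}\tau$. By Lemma~\ref{lem:factor},
\begin{equation}\label{eq:pair}
\big\langle\tilde\pi_i^g-\tilde\pi_1^g,\,w_i^{g'}\big\rangle=\sum_b\inner{X_{i,b}(g),\psi_{i,b}(g')},
\qquad X_{i,b}(g)=\int T(U_b\phi_{i,b})(gu)\,d\mu_{i,b}(u).
\end{equation}
Call the index $i$ \emph{bad} if $\sum_b|X_{i,b}(g)|>\delta/L$. Since $|U_b\phi_{i,b}|\le1$, Lemma~\ref{lem:rot} and Markov's inequality give
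\begin{equation}\label{eq:bad}
\PP(i\text{ is bad})\le\frac L\delta\,(J+1)^q\,C\delta^{-3/2}(2J)^{q/2}\tau
\le C\delta^{-(9+3q)/2}\,\Gamma\tau\le C\delta .
\end{equation}

We now apply \eqref{eq:dual} at the rotation $g'$, with $\alpha_0=\tilde\pi_1^g$. If $i$ is bad, let $\alpha_i$ be a Dirac mass at a zero of $w_i^{g'}$. As $w_i^{g'}\ge0$, the $i$-th term of \eqref{eq:dual} is then at most $3$. For the other indices let $\alpha_i=\tilde\pi_i^g$. By \eqref{eq:pair} and Lemma~\ref{lem:factor}, their terms $\langle\alpha_i-\alpha_0,w_i^{g'}\rangle$ contribute at most $(\delta/L)\,L=\delta$ to the average. Taking expectations and using \eqref{eq:move} and \eqref{eq:bad},
\[
\Delta-3\delta\le\max_i\EE\,W(g'\pi_i,\tilde\pi_i^g)+\delta+3\max_i\PP(i\text{ is bad})\le C\delta .
\]
This proves the theorem.\qed

\section{Proof of Lemma~\ref{lem:rff}}

We use Maurey's sampling argument level by level, in the manner of \citet{SFBL} and \citet{RV}. Let $\hat\Lambda$ be the empirical law of the frequencies and let $L=\log(Md/\zeta)$. The ball $\Omega=\{|\omega|\le R\}$ with $R=CM\sqrt d$ satisfies $\Lambda(\Omega^c)\le1/M$. Let $\mathcal N$ be a Euclidean $1/(8R\sqrt M)$-net of $\Z$ with $\log|\mathcal N|\le CdL$.

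For each dyadic $t\in[M^{-1/2},1]$, let $s=\lceil Ct^{-2}L\rceil$. Let $\mathcal C_t$ be the set of functions
\[
f(\omega)=\frac1{2s}\sum_{l=1}^s\big(e^{\mathrm i\inner{\omega,z_l}}-e^{\mathrm i\langle\omega,z_l'\rangle}\big),\qquad z_l,z_l'\in\mathcal N,
\]
and put $E_f=\{\omega\in\Omega:|f(\omega)|>3t/4\}$. Then $\log|\mathcal C_t|\le CdL^2/t^2$. By Chernoff's bound, a fixed set $E$ satisfies $\Lambda(E)\le2\hat\Lambda(E)+8x/M$ with probability at least $1-e^{-x}$. So with probability at least $1-\zeta$, for all $t$ and all $f\in\mathcal C_t$,
\begin{equation}\label{eq:chernoff}
\Lambda(E_f)\le2\hat\Lambda(E_f)+CdL^2/(t^2M).
\end{equation}

Fix such frequencies. Given $\pi,\pi'$, let $\chi(\omega)=\frac12\int e^{\mathrm i\inner{\omega,z}}d(\pi-\pi')(z)$, so that $|\chi|\le1$. Draw the $z_l$ from $\pi$ and the $z_l'$ from $\pi'$, independently, and round them to $\mathcal N$. This defines a random $f\in\mathcal C_t$. For each $\omega\in\Omega$, rounding changes $f(\omega)$ by at most $t/8$, and Hoeffding's inequality gives $\PP(|f(\omega)-\chi(\omega)|>t/4)\le1/M$. Averaging \eqref{eq:chernoff} over $f$ therefore yields
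\[
\Lambda(|\chi|>t)\le2\hat\Lambda(|\chi|>t/2)+CdL^2/(t^2M).
\]
For $0\le x\le1$ we have $x^2\le4/M+4\sum_tt^2\mathbf 1_{x>t}$ and $\sum_tt^2\mathbf 1_{x>t/2}\le6x^2$. There are at most $CL$ values of $t$, so
\[
\int|\chi|^2\,d\Lambda\le48\int|\chi|^2\,d\hat\Lambda+CdL^3/M .
\]
The two integrals are $\frac14\norm{\pi-\pi'}_\kappa^2$ and $\frac14\norm{\A_\Psi(\pi)-\A_\Psi(\pi')}_2^2$. This proves \eqref{eq:rff}.\qed

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:char} and of Corollary~\ref{cor:lrip}}

\begin{lemma}\label{lem:common}
Let the task, $\Phi$ and $\Gamma$ be as in Theorem~\ref{thm:main}. If a nonempty set of distributions $\Pset$ has MMD diameter at most $c\delta^p/\Gamma$, then
\[
\inf_{h\text{ randomized}}\ \sup_{\pi\in\Pset}\big(\Risk(\pi,h)-B\Opt(\pi)\big)\le\varepsilon+3B\delta .
\]
\end{lemma}
\begin{proof}
The payoff is $(1+B)$-Lipschitz in $\pi$ for $W$, and $\Pset$ is totally bounded for $W$. It is thus enough to treat finite sets $\Pset$. We apply the minimax theorem and approximate the weights on $\Pset$ by rationals. It remains to prove that for all $\pi_1,\dots,\pi_n\in\Pset$, repetitions allowed, with average $\bar\pi$,
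\begin{equation}\label{eq:goal}
\Opt(\bar\pi)\le\frac Bn\sum_i\Opt(\pi_i)+\varepsilon+3B\delta .
\end{equation}

\emph{Case (i).} Theorem~\ref{thm:match} gives $g$ and distributions $\alpha_1,\dots,\alpha_n$ with equal sketches. The competitor returns the same $h$ for all of them, so their average $\bar\alpha$ satisfies
\[
\Opt(\bar\alpha)\le\frac1n\sum_i\Risk(\alpha_i,h)\le\frac Bn\sum_i\Opt(\alpha_i)+\varepsilon .
\]
We have $W(g\bar\pi,\bar\alpha)\le\delta$ by convexity. Since $\Opt$ is invariant and $1$-Lipschitz,
\begin{equation}\label{eq:casei}
\Opt(\bar\pi)\le\frac Bn\sum_i\Opt(\pi_i)+\varepsilon+(1+B)\delta .
\end{equation}

\emph{Case (ii).} The MMD between $\bar\pi$ and $\pi_i$ is at most the diameter of $\Pset$. Theorem~\ref{thm:match}, applied to this pair, gives $\Opt(\bar\pi)\le B\Opt(\pi_i)+\varepsilon+2B\delta$. Average over $i$.

\emph{Case (iii).} Draw $i_1,\dots,i_N$ independently and uniformly from $\{1,\dots,n\}$. Theorem~\ref{thm:match} applies to $\pi_{i_1},\dots,\pi_{i_N}$, so the argument of case (i) gives \eqref{eq:casei} for this tuple. Taking expectations,
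\[
\EE\,\Opt\Big(\frac1N\sum_l\pi_{i_l}\Big)\le\frac Bn\sum_i\Opt(\pi_i)+\varepsilon+(1+B)\delta .
\]
Draw one sample from each $\pi_{i_l}$. These are $N$ independent samples from $\bar\pi$. By concavity of $\Opt$ and the assumption on $N$, the left-hand side is at least $\EE\,\Opt(\hat\pi_N)\ge\Opt(\bar\pi)-\delta$. This proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:rff}, the set of distributions in \eqref{eq:proxy} has MMD diameter at most $C\rho$. By \eqref{eq:size} this is at most $c\delta^p/\Gamma$. Lemma~\ref{lem:common} gives $R(\vy,\hat h)\le\varepsilon+3B\delta+\delta$, and $\pi$ belongs to the set.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
The converse is Lemma~\ref{lem:common}. For the upper bound, take $\zeta=1/2$ and $M=\lceil CdK^2\log^3(dK)\rceil$, and fix frequencies that satisfy \eqref{eq:rff}. Each fiber of $\A_\Psi$ has MMD diameter at most $1/(2K)$, so one hypothesis serves the whole fiber. The real and imaginary parts of $\Psi$ form a $(B,\varepsilon)$-sketch of size $2M$.
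\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lrip}]
The function $\norm{\pi-\pi'}_{\Delta\mathcal L}-b(\pi,\pi')$ is invariant under joint rotations, and is $(2+B')$-Lipschitz for $W$ in each argument. If $\norm{\pi-\pi'}_\kappa\le c\delta^p/\gamma(m)$, Theorem~\ref{thm:match} with $N=2$ bounds it by $2(2+B')\delta$. Otherwise the claim follows from $\norm{\pi-\pi'}_{\Delta\mathcal L}\le6$.
\end{proof}

\section{Proof of Theorem~\ref{thm:svm} on classification and regression}

The approximation results of Jackson and Bernstein used below can be found in \citet{DL}. By \eqref{eq:mix}, $\kappa_0(u,u')=k(\inner{u,u'})$, where
\[
k(x)=\sum_{j\ge0}b_jx^j,\qquad b_j=\int_0^\infty e^{-s}\frac{s^j}{j!}\,\varphi(s)\,ds,\qquad\sum_jb_j=1 .
\]
Restricting the integral to $[j+1,j+2]$ shows that $b_j\ge C^{-j-1}$.

\paragraph{Upper bound.} Write $x=t_1u$ and $y=2t_2-1$, so that $q=2$. Each loss is a $1$-Lipschitz function of $y\inner{w,x}$ or of $y-\inner{w,x}$, and both quantities lie in $[-11,11]$. By Jackson's theorem, this function is within $\varepsilon/8$ of a polynomial of degree $n\le C/\varepsilon$. The polynomial is bounded by a constant on $[-11,11]$, so its coefficients are at most $C^n$ in absolute value.

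Expanding, $\ell(\cdot,w)$ is within $\varepsilon/8$ of a combination of the monomials $\inner{w/10,u}^jt_1^jt_2^l$ with $j,l\le n$, whose absolute coefficients sum to at most $C^n$. The function $\inner{w/10,u}^j$ has norm at most $b_j^{-1/2}$ in the RKHS of $\kappa_0$. By (F5), the combination has norm at most $C^n$ in the RKHS of $\kappa$. Hence
\[
\sup_w|\Risk(\pi,w)-\Risk(\pi',w)|\le\varepsilon/4+C^n\norm{\pi-\pi'}_\kappa .
\]
By Lemma~\ref{lem:rff}, for some $M\le d\,e^{C/\varepsilon}\log^3d$ the right-hand side is at most $\varepsilon/2$ whenever $\A_\Psi(\pi)=\A_\Psi(\pi')$. Minimizing the risk of any distribution with the observed sketch then gives excess risk at most $\varepsilon$.

\paragraph{Matching moments gives a small MMD.} Let $I=[-\frac14,\frac14]$. For a distribution $\nu$ on $I$, let $\nu^\sharp$ be the law of $te_1+\sqrt{1-t^2}\,\xi$, where $t\sim\nu$ and $\xi$ is an independent uniform unit vector orthogonal to $e_1$.

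\begin{lemma}\label{lem:sharp}
If $\nu$ and $\nu'$ have the same moments up to degree $n$, and $d>8n$, then $\norm{\nu^\sharp-\nu'^\sharp}_{\kappa_0}^2\le12\cdot2^{-n}$.
\end{lemma}
\begin{proof}
With $S=\inner{\xi,\xi'}$ for two independent copies of $\xi$, the squared MMD is
\[
\EE\iint k\big(tt'+\sqrt{1-t^2}\sqrt{1-t'^2}\,S\big)\,d(\nu-\nu')(t)\,d(\nu-\nu')(t').
\]
Suppose $|S|\le\frac12$ and $t'\in I$. For complex $|t|\le\frac12$ the argument of $k$ has modulus less than $1$, so the integrand is analytic in $t$ and bounded by $1$. By Cauchy's estimates, on $I$ it is within $2^{-n}$ of its Taylor polynomial of degree $n$. The double integral is then at most $4\cdot2^{-n}$. In all cases it is at most $4$, and $\PP(|S|>\frac12)\le2e^{-(d-1)/8}\le2\cdot2^{-n}$.
\end{proof}

\paragraph{A moment-matched pair.} Let $n=\lfloor1/(1300\varepsilon)\rfloor$, $\eta=1/(200n)$ and $I_0=(\frac18-\eta,\frac18+\eta)$. Let $f(t)=t\,\mathbf 1_{t<1/8}$. We claim that no polynomial $P$ of degree at most $n$ is within $1/40$ of $f$ on $I\setminus I_0$.

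Indeed, such a $P$ is bounded by $\frac12$ on $I\setminus I_0$. Bernstein's inequality gives $|P'|\le5n\sup_I|P|$ on $I_0$. Hence $\sup_I|P|\le\frac12+5n\eta\sup_I|P|$, and so $\sup_I|P|\le1$. Then $P$ varies by at most $10n\eta=0.05$ across $I_0$. But $f$ jumps by at least $0.12$ across $I_0$, so $P$ must vary by at least $0.07$. This proves the claim.

By the Hahn--Banach theorem, there are distributions $\nu,\nu'$ on $I\setminus I_0$ with the same moments up to degree $n$ and $\inner{\nu-\nu',f}\ge1/20$. Put $f_\ell=f$ for the hinge loss and $f_\ell(t)=2f(t)-t$ for the absolute loss. In both cases $|f_\ell|\le\frac14$ and $\inner{\nu-\nu',f_\ell}\ge1/20$.

\paragraph{Lower bound.} All labels will equal $1$. We can thus work with $q=1$, and the loss is $10$-Lipschitz. Let $s=-\frac18\inner{\nu+\nu',f_\ell}$, so that $|s|\le\frac1{16}$. Consider the two laws of $x$ given by
\[
\pi=\tfrac15\nu^\sharp+\tfrac45\delta_{se_1},\qquad\pi'=\tfrac15\nu'^\sharp+\tfrac45\delta_{se_1}.
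\]
Both are invariant under the rotations that fix $e_1$. By convexity, projecting $w$ onto $\RR e_1$ increases neither risk, so we may take $w=ae_1$. The condition $1/a\in I_0$ defines an interval $(a_1,a_2)\subset[7,9]$ of length at least $128\eta$. On this interval,
\[
\frac{d}{da}\Risk(\pi,ae_1)=-\tfrac15\inner{\nu,f_\ell}-\tfrac45s=-\tfrac1{10}\inner{\nu-\nu',f_\ell}\le-\tfrac1{200},
\]
and likewise $\frac d{da}\Risk(\pi',ae_1)\ge\frac1{200}$. By convexity, the two excess risks at any $a$ are at least $(a_2-a)_+/200$ and $(a-a_1)_+/200$. Therefore
\begin{equation}\label{eq:gap}
\Opt\Big(\frac{\pi+\pi'}2\Big)-\frac{\Opt(\pi)+\Opt(\pi')}2\ge\frac{128\eta}{400}=\frac1{625n}>2\varepsilon .
\end{equation}

Let $\Phi$ be a $(1,\varepsilon)$-sketch of size $m$. If Theorem~\ref{thm:match} applied to $(\pi,\pi')$ with $\delta=\varepsilon/20$, the argument leading to \eqref{eq:casei} would bound the left-hand side of \eqref{eq:gap} by $\varepsilon+20\delta=2\varepsilon$. So the hypothesis of that theorem fails. By Lemma~\ref{lem:sharp}, this means
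\[
1+\frac{m\log(2m)}d\ge\gamma(m)\ge c\,\varepsilon^{8}\,2^{n/2}.
\]
For small $\varepsilon$ we get $m\log(2m)\ge d\,e^{c/\varepsilon}$. Either $m\ge d\,e^{c/\varepsilon}$, or $\log(2m)\le C\varepsilon^{-1}\log d$. In both cases the lower bound follows, after decreasing $c$.\qed

\begin{proof}[Proof of Remark~\ref{rk:ustat}]
By Bernstein's theorem on the approximation of $|t|$ and duality, there are $\nu,\nu'$ on $I$ with equal moments up to degree $n$ whose values of $a=\EE|t|$ differ by at least $c/n$. For $\pi=\frac12(\delta_{e_1}+\nu^\sharp)$,
\[
\EE_{\pi\otimes\pi}|\inner{X,X'}|=\tfrac14+\tfrac a2+\tfrac{a^2}4+O(d^{-1/2}),
\]
and similarly for $\pi'$. With $n=\lfloor c'/\varepsilon\rfloor$ and $c'$ small, the two values differ by more than $6\varepsilon$. The functional is invariant and $2$-Lipschitz for $W$. An $\varepsilon$-accurate sketch forces its values to be within $2\varepsilon$ on distributions with equal sketches. So Theorem~\ref{thm:match} cannot apply with $\delta=\varepsilon$, and we conclude as above.
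\end{proof}

\end{document}
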